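# Optimal Pilot Studies for Covariate Selection in Sparse Latent Space Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Network surveys are expensive, and a pilot study can show which node covariates are worth collecting. We determine how many people such a pilot must interview, and how to recruit them, under a joint latent space model with bounded average degree. Suppose that $s$ of $q$ binary covariates depend on latent position, each with squared effect size of order $b$. Let $d$ and $d\lambda$ be the two largest eigenvalues of the connection kernel. In a large population, the active set can be recovered exactly from
$$O\{b^{-1}\log q\,\min(1,sb)^{1-\nu}\}$$
interviews, where $\nu=2$ if $d\lambda^4\le1$ and $\nu=\log d/\log(d\lambda^2)<2$ otherwise. No latent position is estimated. For every model in which degree is independent of position, we prove that no link-tracing design improves this exponent, even if it chooses each respondent after seeing all earlier answers. When $d\lambda^4<1$ and $s\le q^{1/2}$, the rate is sharp up to a constant. In these models, following ties therefore gives a polynomial saving precisely when $d\lambda^4>1$. This threshold lies strictly above the Kesten–Stigum threshold $d\lambda^2=1$.

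## 1. Introduction

A network study can ask many more questions than are relevant to the formation of ties. If a small pilot identifies the relevant ones, the main survey can be much shorter. The pilot itself can be recruited in many ways. Respondents may be drawn at random, reached through snowball sampling (Goodman, 1961), or chosen in light of the answers already given (Thompson and Frank, 2000).

Latent space models give a precise meaning to relevance (Hoff et al., 2002). In the joint model of Zhang et al. (2022), ties and covariates depend on the same unobserved positions, and a covariate is active if it varies with position. Crenshaw et al. (2026) select active covariates by a penalized regression on estimated positions, and use an emulated pilot to shorten a questionnaire. They bound prediction error in terms of a uniform bound on the error in the positions, and they leave exact support recovery open. At bounded degree, however, a person's ties carry only a bounded amount of information about their position. The ties seen in a pilot may carry none.

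Other methods for testing or selecting covariates also begin by embedding an observed network (Fosdick and Hoff, 2015; Fuchs-Kreiss and Levin, 2025; Shen and Wang, 2025). Adaptive sensing chooses which variables to measure on independent subjects (Castro et al., 2014; Malloy and Nowak, 2014). For the choice of respondents, the closest result is that of Rohe (2019). If each respondent recruits $d$ others and the referral chain has second eigenvalue $\lambda$, the design effect of a sample mean grows polynomially once $d\lambda^2>1$. This is the threshold of Kesten and Stigum (1966). It also governs reconstruction from weak signals on a tree (Janson and Mossel, 2004), detection of two communities (Massoulié, 2014; Mossel et al., 2015, 2018), and the value of depth in message passing (Baranwal, 2026).

Two questions remain. First, can the active set be recovered exactly when positions cannot be estimated? Second, what is the smallest pilot that does so?

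We answer both by putting the design effect to use. Members of a snowball resemble its seed, so the average of an active covariate varies more between snowballs than chance would allow. A snowball of depth $D$ costs about $d^D$ interviews. It behaves like one respondent whose squared effect sizes have been multiplied by $(d\lambda^2)^D$. Because the seed's position is unknown, the information in a weak signal is proportional to the square of this factor. The gain per interview is thus $(d\lambda^4)^D$, until the signal saturates. The resulting exponent has the same form as the one found by Müller-Hartmann and Zittartz (1974) for the Ising model on a Cayley tree in a weak field.

We make three contributions. First, we give a design and a selection rule that recover the active set exactly, for general latent distributions and kernels. Second, we prove a lower bound with the same exponent for all adaptive designs. It holds in each model in which degree is independent of position. Lower bounds for adaptive graph exploration are known for testing cluster structure (Chiplunkar et al., 2018); here the design can also react to node responses, and we obtain the exact exponent. Third, we identify $d\lambda^4=1$ as the point at which link tracing starts to pay.

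## 2. Model

### 2.1 Model Set Up and Notation

Each of $n$ people has a latent type $X_i$, consisting of a sociability and a position $Z_i$. Types are independent with law $F$. Given the types, ties are independent, and $i$ and $i'$ are tied with odds $\kappa(X_i,X_{i'})/n$. Writing $X=(\alpha,Z)$, the choice $\kappa=\exp(\alpha+\alpha'+z^\top z')$ gives the sparse inner product model
$$\operatorname{logit}\Pr(A_{ii'}=1\mid X)=\alpha_i+\alpha_{i'}+Z_i^\top Z_{i'}-\log n.$$

Person $i$ has a response vector $Y_i\in\{0,1\}^q$. Given the types, all responses are independent of each other and of the ties, with
$$\Pr(Y_{ij}=1\mid X)=p_j+f_j(Z_i),\qquad Ef_j(Z)=0.$$
This includes the logistic model $\operatorname{logit}^{-1}(\gamma_j+Z_i^\top\beta_j)$. The active set is $S=\{j:f_j\ne0\}$, and $s=|S|\ge1$. We take $q\ge2$.

An *interview* reveals a person's responses and the names of their contacts. A *pilot design* conducts at most $m$ interviews and then outputs a set $\widehat S$. Each respondent is either a new random *seed* or someone who has been named but not yet interviewed. The choice may be randomized and may depend on all earlier data.

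We work in the usual large-population description of such a sample (Bollobás et al., 2007). A seed has type drawn from $F$. The types of the new contacts of a person of type $x$ form a Poisson process with intensity $\kappa(x,x')F(dx')$. The respondents then form a forest rooted at the seeds. Proposition 1 transfers our results to finite $n$.

Inner products and the norm $\|\cdot\|$ refer to $L^2(F)$. Define
$$Tg(x)=\int\kappa(x,x')g(x')F(dx').$$
Let $d$ be the largest eigenvalue of $T$, with positive unit eigenfunction $\varphi$. Let $d\lambda$ be the next eigenvalue, with eigenspace $\mathcal E$ and orthogonal projection $\Pi$. Put
$$\tilde f=f-\frac{\langle f,\varphi\rangle}{\langle1,\varphi\rangle},\qquad \psi_j=\Pi\tilde f_j,\qquad
\nu=\begin{cases}2,&d\lambda^4\le1,\\ \log d/\log(d\lambda^2),&d\lambda^4>1.\end{cases}$$
Thus $d$ is the growth rate of a snowball, $\lambda$ measures homophily, and $\psi_j$ is the part of covariate $j$ that persists longest along a chain of ties.

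### 2.2 Estimation

The procedure recruits independent sampling units and then selects covariates from their cross-moments.

**Recruitment**

A unit is a pair of snowballs. Differencing within the pair removes the unknown prevalences. We use deep units when $d\lambda^4>1$, and shallow units of constant depth otherwise.

> **Algorithm 1. One sampling unit**
>
> **Input:** depth $D\ge1$.
>
> 1. Draw two seeds and interview everyone within $D$ steps of them. Let $U,U'$ be the two final waves. For $J\subset U$ and $J'\subset U'$, put $\Delta(J,J')=\sum_{u\in J}\sum_{u'\in J'}(Y_u-Y_{u'})$.
> 2. For a *deep* unit, colour each member of $U\cup U'$ red or blue by a fair coin. Set $x=d^{-3D/2}\Delta(U_{\rm red},U'_{\rm red})$ and $x'=d^{-3D/2}\Delta(U_{\rm blue},U'_{\rm blue})$.
> 3. For a *shallow* unit, let $x$ be the first seed's response vector minus the second's, and set $x'=\Delta(U,U')$.
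>
> **Output:** $x,x'\in\mathbb R^q$.

**Covariate Selection**

The matrix $G=E(xx'^\top)$ vanishes outside $S\times S$. We build a short list of scores, each a signed sum of $K$ covariates, and test every covariate against the list. All expectations are estimated by medians of group means.

> **Algorithm 2. Selection against a list of scores**
>
> **Input:** two independent batches of units; score size $K$; thresholds $t_1,t_2$.
>
> 1. Let $\mathcal A$ contain the vectors in $\{0,\pm1\}^q$ with $K$ nonzero entries. From the first batch, estimate $(a-a')^\top G(a-a')$ for all $a,a'\in\mathcal A$.
> 2. Greedily choose a maximal $\mathcal N\subset\mathcal A$ whose pairwise estimates all exceed $t_1$.
> 3. From the second batch, estimate $(Ga)_j$ for all $a\in\mathcal N$ and all $j$.
>
> **Output:** the set $\widehat S$ of those $j$ for which some estimate exceeds $t_2$ in absolute value.

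The appendix specifies the depth, thresholds and group sizes. They do not depend on the unknown $p_j$ or $f_j$.

## 3. Theoretical Results

Section 3.1 gives a sufficient pilot size and Section 3.2 a necessary one. Constants may depend on $F$, $\kappa$ and the number $\Gamma$ below, but never on $n,m,q,s$ or $b$. All proofs are in the appendix.

### 3.1 Sufficient Pilot Size

**Assumption 1 (Bounded kernel).** The kernel $\kappa$ is symmetric, positive semidefinite, and bounded above and below by positive constants. Moreover, $\lambda>0$.

**Assumption 2 (Signal strength).** For all $j$, $\Gamma^{-1}\le p_j\le1-\Gamma^{-1}$ and $\|f_j\|_\infty^2\le b\le1/(4\Gamma^2)$. For $j\in S$, $\|\psi_j\|^2\ge b/\Gamma$.

**Assumption 3 (Spread of loadings).** For every unit vector $e\in\mathcal E$, $\sum_{j\in S}\langle e,\psi_j\rangle^2\ge sb/\Gamma$.

Assumption 1 holds in the inner product model whenever types are bounded and $Z$ is not constant. It implies that $d$ is a simple eigenvalue, $\lambda<1$, and $\mathcal E$ has finite dimension. Any $d>0$ is allowed, so most people may be isolated. Assumption 3 follows from Assumption 2 when $\mathcal E$ is one-dimensional.

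**Proposition 1 (Finite populations).** Under Assumption 1, the data from any design with $m$ interviews in the network of $n$ people are within total variation distance $Cm^2/n$ of the data in the large-population description.

**Theorem 1 (Exact Recovery).** Under Assumptions 1–3, let $K$ be an integer with $1\le K\le\min(s,1/b)$.

(a) Algorithms 1 and 2 give $\widehat S=S$ with probability at least $0.9$, using at most
$$C\,\frac{\log q}{b}\,(Kb)^{1-\nu}$$
interviews and $q^{O(K)}$ operations per interview.

(b) For $K=1$, Assumption 3 is unnecessary. Thus $Cb^{-\nu}\log q$ interviews suffice in polynomial time, for any $s$.

### 3.2 Necessary Pilot Size

**Assumption 4 (Degree independent of position).** Types can be written as $X=(\xi,Z)$, with $\xi>0$ independent of $Z$, so that
$$\kappa(x,x')=\xi\xi'\Psi(z,z'),\qquad E\Psi(z,Z)=1\ \text{ for all }z.$$

This permits degree heterogeneity. Some such condition is needed for a lower bound. A covariate whose covariance with degree is of order $b^{1/2}$ can be found from the reported degrees of $O(b^{-1}\log q)$ seeds.

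For the next theorem, fix any prevalences and any $s$ curves satisfying Assumption 2. Assign the curves to a uniformly random set $S$ of $s$ covariates. The design may know everything except $S$ and the latent types.

**Theorem 2 (Lower Bound for Adaptive Designs).** Suppose that Assumptions 1, 2 and 4 hold and that $q\ge100s$. Put $\varepsilon=\min(1,sb)$. Consider any design for which, with probability at least $1/2$, $|\widehat S|\le s$ and $|\widehat S\cap S|\ge s/2$.

(a) For every $\delta>0$,
$$m\ge c_\delta\,\frac{\log(q/s)}{b}\,\varepsilon^{1-\nu+\delta}.$$

(b) If $d\lambda^4<1$, or if the design interviews only seeds, then
$$m\ge c\,\frac{\log(q/s)}{b}\,\varepsilon^{-1}.$$

Let $m^*$ be the smallest pilot size that gives exact recovery with probability $0.9$ throughout the class defined by Assumptions 2 and 3, which we take to be nonempty. This class is closed under reassignment of the curves. Taking $K=\min(s,\lfloor1/b\rfloor)$ gives the following.

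**Corollary 1.** Under Assumptions 1 and 4, if $s\le\min(q^{1/2},q/100)$, then
$$m^*=\frac{\log q}{b}\,(sb)^{1-\nu+o(1)}\qquad(sb\to0).$$
If $d\lambda^4<1$, then $m^*\asymp b^{-1}\log q\,\max\{1,(sb)^{-1}\}$ for all values of $sb$.

Since Theorem 1 does not use Assumption 4, every model satisfying that assumption has the worst exponent possible for its values of $d$ and $\lambda$.

## 4. Application to the Inner Product Model

Let $Z$ be uniform on the sphere of radius $R$ in $\mathbb R^k$, and let $\alpha$ be bounded and independent of $Z$. Assumptions 1 and 4 hold. By the Funk–Hecke formula, $\mathcal E$ consists of the functions $e^\alpha\beta^\top z$, and
$$\lambda=I_{k/2}(R^2)/I_{k/2-1}(R^2),$$
where $I$ denotes the modified Bessel function. For $k=1$ this is $\tanh(R^2)$.

For logistic covariates with bounded coefficients, $E\{Zf_j(Z)\}$ is parallel to $\beta_j$ and of comparable length. Assumptions 2 and 3 then amount to $\|\beta_j\|_2^2\asymp b$ on $S$ and $\sum_{j\in S}\beta_j\beta_j^\top\succeq csb\,\mathrm{Id}$. Table 1 gives some values of the exponent.

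**Table 1.** The exponent $\nu$. For bounded $s$, the optimal pilot has size $b^{-\nu+o(1)}\log q$. A pilot of random seeds needs at least order $b^{-2}\log q$.

| | $\lambda=0.5$ | $\lambda=0.7$ | $\lambda=0.9$ |
|---|---|---|---|
| $d=2.6$ | 2 | 2 | 1.28 |
| $d=10$ | 2 | 1.45 | 1.10 |

The sphere is not special. For any bounded law of $Z$, the map sending $g$ to $z\mapsto1/E\{e^{z^\top Z}g(Z)\}$ contracts Hilbert's projective metric (Birkhoff, 1957). After rescaling, it therefore has a positive fixed point $g$. Taking $\alpha=\log\xi+\log g(Z)$ then gives Assumption 4.

## 5. Discussion

We have found the optimal exponent of the pilot size for covariate selection. When $d\lambda^4>1$ and $sb$ is small, it is attained by about $s\log q$ snowballs of about $(sb)^{-\nu}$ people each. Such a sample is poor for estimating prevalences, and the same dependence makes it good for selection. Under Assumption 4, a representative sample of seeds must be larger by a factor of order at least $(sb)^{\nu-2}$.

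Between the two thresholds, where $d\lambda^4<1<d\lambda^2$, the design effect of a snowball grows without bound. In the two-point model, a census of the network would even reveal the positions in part. Nevertheless, no pilot improves on units of constant depth by more than a constant factor.

The results have limitations. They transfer to a finite population when $n\ge Cm^2$; larger pilots contain cycles, which can carry further information. For $d\lambda^4\ge1$, the bounds differ by a factor $\varepsilon^{o(1)}$. The tuning uses $b$ and constants of the network model, as a power calculation would, and we have not assessed it numerically. For large $s$, the optimal size is attained by a search exponential in $K$, and our polynomial-time rule uses up to $s^{\nu-1}$ times as many interviews. Results for sparse principal components suggest that some such loss is unavoidable (Berthet and Rigollet, 2013), but we do not prove this.

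Natural extensions include pilots that cover a larger share of the population, and heavy-tailed sociabilities, under which a search for hubs may change the exponent.

## Appendix 1

### A.1 Notation and Proof of Proposition 1

The symbols $\lesssim$ and $\asymp$ hide constants that may also depend on auxiliary parameters fixed in a proof. We write $|a|_1,|a|_2$ for vector norms, $\|\cdot\|_{L^p}$ for norms of random variables, and $\operatorname{osc}g=\sup g-\inf g$. We use three standard facts.

* **Median of means** (Lugosi and Mendelson, 2019). For independent copies of a variable with variance at most $V$, the median of $r$ group means, with groups of size $\lceil4V/t^2\rceil$, is within $t$ of the mean with probability at least $1-e^{-r/8}$.
* **Burkholder's inequalities** (Burkholder, 1991). For $p>1$ and a Hilbert space martingale started at zero, $E\sup_t\|X_t\|^p\asymp E(\sum_t\|X_t-X_{t-1}\|^2)^{p/2}$.
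* **Birkhoff's contraction** (Birkhoff, 1957). If $P$ has a kernel with values in $[\Lambda^{-1},\Lambda]$, then $\operatorname{osc}\log Pg\le(1-\Lambda^{-2})\operatorname{osc}\log g$ for positive $g$.

The operator $T$ is compact and maps $L^2$ boundedly into $L^\infty$. Hence, for some $0<\lambda_0<\lambda$,
$$\|T^\ell(\tilde f-\Pi\tilde f)\|_\infty\lesssim(d\lambda_0)^\ell\|f\|_\infty,\qquad \|T^\ell1-d^\ell\langle1,\varphi\rangle\varphi\|_\infty\lesssim(d\lambda)^\ell.\tag{1}$$

*Proof of Proposition 1.* We may assume that $m^2/n$ is small. Condition on the history and on the types of the $N$ people seen so far. The unseen people have independent types. Their density relative to $F$ is $1+O(m/n)$, since they are known only to have no tie to an earlier respondent. This also controls the law of a new seed.

The next respondent has a new tie to someone already seen with probability $O(N/n)$. Their unseen contacts form a binomial process, which is within total variation distance $O\{(m+N)/n\}$ of the stated Poisson process. Since $EN\lesssim m$, summing over interviews proves the claim. ∎

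### A.2 Proof of Theorem 1

**Step 1: Sufficient Properties of a Unit.** Suppose that, for some $\sigma>0$ with $K\sigma\lesssim1$ and some constant $c_0>0$:

1. $G$ is symmetric, positive semidefinite and zero outside $S\times S$, and $G_{jj}\le C\sigma$.
2. For each $j\in S$, some $a\in\mathcal A$ has $(Ga)_j\ge c_0K\sigma$.
3. For all $a$, both $\|a^\top x\|_{L^4}$ and $\|a^\top x'\|_{L^4}$ are $\lesssim|a|_2+\sigma^{1/2}|a|_1$.

We show that $O\{\log q/(K\sigma^2)\}$ units give exact recovery with probability $0.95$.

Write $|a|_G^2=a^\top Ga$ and fix a small constant $\eta$. For $a,a'\in\mathcal A$, the variable $\{(a-a')^\top x\}\{(a-a')^\top x'\}$ has mean $|a-a'|_G^2$ and variance $O(K^2)$. There are at most $(2q)^{2K}$ pairs. Thus $O(K\log q)$ groups of size $O\{(K\sigma)^{-2}\}$ estimate all these means within $\eta K^2\sigma$, with probability $0.98$.

Take $t_1=2\eta K^2\sigma$. On this event, distinct members of $\mathcal N$ have squared distance greater than $\eta K^2\sigma$. Every member of $\mathcal A$ is within squared distance $3\eta K^2\sigma$ of $\mathcal N$. By Cauchy–Schwarz, moving to that neighbour changes $(Ga)_j$ by at most $(3C\eta)^{1/2}K\sigma$. For small $\eta$, each $j\in S$ therefore has $(Ga)_j\ge c_0K\sigma/2$ for some $a\in\mathcal N$.

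We bound $|\mathcal N|$ by Maurey's sampling argument (Pisier, 1981). The vector $a/K$ is the mean of a random signed basis vector. Averaging $r$ independent copies shows that $a/K$ is within squared distance $C\sigma/r$ of some average of $r$ signed basis vectors. If $r=\lceil4C/\eta\rceil$, distinct members of $\mathcal N$ have distinct approximants. Hence $|\mathcal N|\le(2q)^r$.

Finally, $(a^\top x)x'_j$ has mean $(Ga)_j$ and variance $O(K)$. So $O(\log q)$ groups of size $O\{1/(K\sigma^2)\}$ estimate all the means in the second batch within $c_0K\sigma/5$, with probability $0.98$. These means vanish for $j\notin S$. The threshold $t_2=c_0K\sigma/4$ gives $\widehat S=S$.

**Step 2: Moments of a Deep Unit.** Suppose that $d\lambda^4>1$, so $d\lambda>d^{1/2}>1$. Let $H_\ell(g)$ be the sum of $g(X_u)$ over wave $\ell$ of one snowball. Given the earlier types, this wave is a Poisson process of total intensity $O\{H_{\ell-1}(1)\}$. The second and fourth central moments of a Poisson integral give
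$$\|H_\ell(g)-H_{\ell-1}(Tg)\|_{L^p}\lesssim\|g\|_\infty\|H_{\ell-1}(1)\|_{L^{p/2}}^{1/2}\qquad(p=2,4).$$
We have $EH_\ell(1)\le d^\ell$. Telescoping $H_\ell(T^{D-\ell}1)$ with $p=2$ gives $\|H_D(1)\|_{L^2}\lesssim d^D$. Telescoping with $p=4$ then gives
$$\|H_D(g)\|_{L^4}\lesssim\sum_{\ell=0}^Dd^{\ell/2}\|T^{D-\ell}g\|_\infty.\tag{2}$$
The same bound holds for either colour class, whose intensity is halved. By (1), the right side is $O(d^D)$ for $g=1$ and $O\{(d\lambda)^D\|f\|_\infty\}$ for $g=\tilde f$.

Put $\sigma=b(d\lambda^2)^D$ and $f_a=\sum_ja_jf_j$. Let $N,N'$ be the sizes of the two red classes. Constants cancel in $\Delta$, so the mean of $a^\top x$ given types and colours is
$$d^{-3D/2}\Big\{N'\sum_{u\in U_{\rm red}}\tilde f_a(X_u)-N\sum_{u\in U'_{\rm red}}\tilde f_a(X_u)\Big\}.$$
By (2) and independence of the snowballs, its $L^4$ norm is $O(\sigma^{1/2}|a|_1)$. The remainder is conditionally a sum of independent, centred, bounded terms. Its conditional $L^4$ norm is $O\{d^{-3D/2}|a|_2(N'N^{1/2}+NN'^{1/2})\}$, so its unconditional norm is $O(|a|_2)$. This proves property 3.

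**Step 3: Cross-Moments of a Deep Unit.** Given the types up to wave $D-1$, the vectors $x,x'$ are independent and identically distributed. The conditional mean of $x_j$ is
$$\tfrac14d^{-3D/2}\{H_{D-1}(T\tilde f_j)H'_{D-1}(T1)-H'_{D-1}(T\tilde f_j)H_{D-1}(T1)\},$$
where $H'$ refers to the second snowball. So $G$ is the Gram matrix of these means, and it vanishes outside $S\times S$.

For $\psi\in\mathcal E$, the martingales $(d\lambda)^{-\ell}H_\ell(\psi)$ and $d^{-\ell}H_\ell(\varphi)$ converge in $L^2$ by (2). Call their limits $W(\psi)$ and $W_0$. The convergence is uniform on the unit ball of the finite-dimensional space $\mathcal E$. By (1) and (2), the remaining spectral components are of smaller order. Uniformly in $j,j'$, as $D\to\infty$,
$$G_{jj'}=(\sigma/b)\{B(\psi_j,\psi_{j'})+o(b)\},\tag{3}$$
where $B$ is the symmetric bilinear form with
$$B(\psi,\psi)=\tfrac18\langle1,\varphi\rangle^2\big[EW(\psi)^2\,EW_0^2-\{EW(\psi)W_0\}^2\big].$$
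Given the seed's type, $W(\psi)$ and $W_0$ have conditional means $\psi$ and $\varphi$, which are orthogonal. They are therefore not proportional for $\psi\ne0$, and $B$ is positive definite.

For $j\in S$, Assumption 2 now gives $B(\psi_j,\psi_j)\asymp b$. Assumption 3, applied to the vector representing $B(\psi_j,\cdot)$, gives $\sum_{j'}B(\psi_j,\psi_{j'})^2\gtrsim sb^2$. Each term is $O(b^2)$, so $\sum_{j'}|B(\psi_j,\psi_{j'})|\gtrsim sb$. For $D$ at least a constant $D_0$, (3) yields
$$G_{jj}\asymp\sigma,\qquad\sum_{j'\in S}|G_{jj'}|\gtrsim s\sigma.$$
This completes property 1. Taking the signs of the $K$ entries of row $j$ that are largest in absolute value proves property 2. If $K=1$, the diagonal entry suffices and Assumption 3 is not used.

**Step 4: Shallow Units.** For any $d$, direct calculation gives
$$G_{jj'}=2\{\langle\tilde f_j,T^D\tilde f_{j'}\rangle\langle1,T^D1\rangle-\langle\tilde f_j,T^D1\rangle\langle\tilde f_{j'},T^D1\rangle\}.$$
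This matrix is positive semidefinite, by Cauchy–Schwarz for the form $\langle\cdot,T^D\cdot\rangle$. By (1), it satisfies (3) with $\sigma=b(d^2\lambda)^D$ and $B=2\langle1,\varphi\rangle^2\langle\cdot,\cdot\rangle$. Fix a sufficiently large constant $D$. Then $\sigma\asymp b$, and properties 1 and 2 follow as in Step 3. Wave sizes have bounded moments, so the decomposition in Step 2 gives property 3.

**Step 5: Counting Interviews.** If $d\lambda^4\le1$, we use $O\{\log q/(Kb^2)\}$ shallow units, each of bounded expected size.

Otherwise, take the smallest $D\ge D_0$ with $Kb(d\lambda^2)^D\ge1$. Then $K\sigma\asymp1$, so we use $O(K\log q)$ deep units. Each has expected size $O(d^D)=O\{(Kb)^{-\nu}\}$.

In both cases the expected total is $O\{b^{-1}\log q\,(Kb)^{1-\nu}\}$. Stopping at twenty times this bound adds at most $0.05$ to the failure probability. The operation count follows from $|\mathcal A|\le(2q)^K$. ∎

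### A.3 Proof of Theorem 2

Under Assumption 4, the shape of the population forest is independent of positions. Each recruit has a mixed Poisson number of children, with mean $d$ and bounded mixing variable. Positions follow the stationary Markov chain with kernel $\Psi\in[\Lambda^{-1},\Lambda]$, for some constant $\Lambda$. Its operator $P$ is self-adjoint and has norm $\lambda$ on mean-zero functions.

From now on $F$ denotes the law of $Z$, and densities are taken relative to $F$. We assume without loss of generality that exactly $m$ people are interviewed, and we draw each position at the time of the interview. The design uses only observed data, so posteriors can be computed as if the respondent forest had been fixed in advance.

**Step 1: Reduction to Predicting Positions.** Fix $S$. Let $\Pr_S$ be the corresponding law, and let $\Pr_0$ be the law with no active covariates. Let $\rho_u^-$ be the posterior density of $Z_u$ under $\Pr_S$ just before $u$ responds. It lies in $[\Lambda^{-1},\Lambda]$, and equals one for a seed. The likelihood ratio of a response $y$ at position $z$ is
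$$\mathcal L(z)=\prod_{j\in S}\Big\{1+\frac{f_j(z)(y_j-p_j)}{p_j(1-p_j)}\Big\}.$$

Suppose that $sb\le1$. The chi-squared divergence of the predictive law of $Y_u$ from its null law is
$$\iint\rho_u^-(z)\rho_u^-(z')\prod_{j\in S}\Big\{1+\frac{f_j(z)f_j(z')}{p_j(1-p_j)}\Big\}F(dz)F(dz')-1\lesssim\varepsilon\|\rho_u^--1\|^2+\varepsilon^2.$$
Here we expanded the product to first order and used $Ef_j=0$. Recruitment decisions and contact lists have the same conditional laws under $\Pr_S$ and $\Pr_0$. The chain rule therefore bounds the Kullback–Leibler divergence of the observed data by
$$\mathrm{KL}_S\lesssim m\varepsilon^2+\varepsilon\Phi,\qquad\Phi=E\sum_u\|\rho_u^--1\|^2.\tag{4}$$
If $sb>1$, convexity gives $\mathrm{KL}_S\lesssim msb$ instead.

If the data were drawn from $\Pr_0$ independently of $S$, the success event would have probability at most $2^s(s/q)^{s/2}$. By data processing, the average of $\mathrm{KL}_S$ over $S$ is at least
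$$(s/4)\log\{q/(4s)\}-\log2\gtrsim s\log(q/s).$$
This proves the theorem for $sb>1$, and for designs that interview only seeds, which have $\Phi=0$. It remains to prove
$$\Phi\lesssim m\varepsilon^{\nu-1-\delta},\qquad\text{and}\qquad\Phi\lesssim m\varepsilon\ \text{ if }d\lambda^4<1.\tag{5}$$
Since $\Phi\lesssim m$, we may assume that $\varepsilon$ is small.

**Step 2: Geometry of Small Connected Sets.** Fix $\bar\lambda\in(\lambda,1)$ and $\bar d\ge d$ with $\bar d\bar\lambda^2>1$, and fix a small $\zeta>0$. Define
$$\theta=\frac{\log(\bar d\bar\lambda^2)}{\log\bar d}\in(0,1),\qquad M=\lfloor\varepsilon^{-1/(\theta+3\zeta)}\rfloor.$$

For $d_1\ge d$ with $d_1>1$, let $\Omega_u(d_1)$ be the supremum over $\ell$ of $d_1^{-\ell}$ times the number of population descendants of $u$ at distance $\ell$. At the moment $u$ is chosen, its descendants are dominated by a Galton–Watson process with mean $d_1$ and all offspring moments finite. The normalized generation sizes of that process form a martingale bounded in every $L^p$. So $\Omega_u(d_1)$ has bounded moments of all orders, conditionally on the past.

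Call $u$ *wide* if $\Omega_u(\bar d)>M^\zeta$. Each successive respondent is wide with probability $O(M^{-p})$, for every $p$.

For a connected set $\mathcal C$ of at most $M$ respondents and $v\in\mathcal C$, put
$$V_v=\sum_{u\in\mathcal C}\bar\lambda^{2\operatorname{dist}(u,v)}.$$
Suppose that no member is wide. A path from $v$ first ascends and then descends, so $O\{M^\zeta\min(\bar d^\ell,M)\}$ members lie at distance $\ell$ from $v$. Summing the geometric series gives
$$V_v\lesssim M^{\theta+\zeta}.\tag{6}$$

Let $N_\ell(w)$ count the descendants of $w$ in $\mathcal C$ at distance $\ell$. Each member has at most one $\ell$th ancestor, so $\sum_wN_\ell(w)\le|\mathcal C|$. Group pairs by their last common ancestor and apply Minkowski's inequality. If $\theta>1/2$, this gives
$$\sum_{v\in\mathcal C}V_v\le\sum_{w\in\mathcal C}\Big\{\sum_\ell\bar\lambda^{2\ell}N_\ell(w)\Big\}^2\le|\mathcal C|M^\zeta\Big\{\sum_\ell\bar\lambda^{2\ell}\min(\bar d^\ell,M)^{1/2}\Big\}^2\lesssim|\mathcal C|M^{2\theta-1+\zeta}.\tag{7}$$
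The ratio $\bar\lambda^2\bar d^{1/2}$ in this series is the source of the fourth power in the threshold.

**Step 3: Decay of Posterior Dependence.** Consider a law on the positions of a finite tree. Suppose that its density is proportional to the product of $\Psi$ over edges and of positive functions of single positions. Denote its marginal densities by $\rho_u$. Call the law *quiet* if $\|\rho_u-1\|\le\eta$ for all $u$, where $\eta$ is a small constant. Call it *mixing* if
$$\operatorname{osc}E\{g(Z_u)\mid Z_v\}\lesssim\bar\lambda^{\operatorname{dist}(u,v)}\operatorname{osc}g\qquad\text{for all }u,v,g.$$

*Claim 1. A quiet law is mixing.*

For adjacent $u,v$, the joint density is proportional to $\Psi(z,z')g_u(z)g_v(z')$, for some probability densities $g_u,g_v$. Put $\chi_u=Pg_v$ and $\chi_v=Pg_u$. Both lie in $[\Lambda^{-1},\Lambda]$. Since $g_u\propto\rho_u/\chi_u$,
$$\chi_v\propto P(\rho_u/\chi_u)=P(1/\chi_u)\{1+O(\eta)\}.$$
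Birkhoff's contraction gives $\operatorname{osc}\log\chi_v\le(1-\Lambda^{-2})\operatorname{osc}\log\chi_u+O(\eta)$. The same holds with $u,v$ exchanged, so both oscillations are $O(\eta)$. Hence $\|g_u-1\|=O(\eta)$, and the conditional law of $Z_u$ given $Z_v$ is uniformly within $O(\eta)$ of $P$ in total variation.

The seminorm $\sup_{\ell\ge0}\lambda^{-\ell}\operatorname{osc}P^\ell g$ is equivalent to $\operatorname{osc}g$, because $P$ maps $L^2$ boundedly into $L^\infty$. The operator $P$ contracts it by the factor $\lambda$. Each conditional kernel therefore contracts it by $\lambda+O(\eta)\le\bar\lambda$. Composing along a path proves the claim.

*Claim 2. Reweighting a mixing law by $\chi(Z_y)$, with $\Lambda^{-1}\le\chi\le\Lambda$, gives a mixing law with a larger constant. It multiplies $\rho_u$ by $1+O(\bar\lambda^{\operatorname{dist}(u,y)})$.*

The multiplier is $E\{\chi(Z_y)\mid Z_u\}/E\chi(Z_y)$, which proves the second assertion. For the first, let $w$ be the vertex nearest to $y$ on the path from $v$ to $u$. Put $\chi^*=E\{\chi(Z_y)\mid Z_w\}$ and $g^*=E\{g(Z_u)\mid Z_w\}$. The new conditional mean of $g(Z_u)$ is
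$$E(\chi^*g^*\mid Z_v)/E(\chi^*\mid Z_v).$$
After subtracting a constant from $g$, we have $\|g^*\|_\infty\lesssim\bar\lambda^{\operatorname{dist}(w,u)}\operatorname{osc}g$. Applying mixing to the numerator and denominator bounds the oscillation of the ratio by $O(\bar\lambda^{\operatorname{dist}(v,w)}\|g^*\|_\infty)$, as required.

**Step 4: Effect of One Interview.** Suppose that $u$ has predictive density $\rho$. Its response reweights the posterior by $1+h_u(Z_u)$, where
$$h_u=\mathcal L/\bar{\mathcal L}-1,\qquad\bar{\mathcal L}=\int\rho\mathcal L\,dF.$$

Under the null law, $\log\mathcal L(z)$ is a sum of $s$ independent terms of size $O(b^{1/2})$ and mean $O(b)$. Hoeffding's inequality gives $E_0|\mathcal L(z)-1|^p\lesssim\varepsilon^{p/2}$ and $E_0\mathcal L(z)^{\pm p}\lesssim1$ for each $p\ge2$. By Jensen's inequality, the same bounds hold for $\bar{\mathcal L}$. Under the predictive law, $E|h_u(z)|^p=E_0\{\bar{\mathcal L}^{1-p}|\mathcal L(z)-\bar{\mathcal L}|^p\}$. Cauchy–Schwarz and integration over $z$ give
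$$E(\|h_u\|^p\mid\text{past})\lesssim\varepsilon^{p/2}.\tag{8}$$

Suppose that $u$ joins a connected set on which the posterior is mixing and the marginals have bounded $L^2$ norms. For an earlier member $v$, the change in its marginal is
$$\Delta\rho_v=\rho_v\,E\{Ph_u(Z_{\operatorname{parent}(u)})\mid Z_v\}.$$
The conditional expectation has posterior mean zero, and $\operatorname{osc}Ph_u\lesssim\|h_u\|$. Therefore
$$\|\Delta\rho_v\|\lesssim\bar\lambda^{\operatorname{dist}(u,v)}\|h_u\|.\tag{9}$$
This also holds for $v=u$, because $\rho\le\Lambda$.

**Step 5: Small Sets Stay Quiet.** We define $mM$ *candidate* sets, indexed by $t\le m$ and $i\in\{2,\dots,M,\infty\}$. Let $w$ be the $t$th respondent. Let $w^*$ be the $i$th respondent in the subtree rooted at $w$, if there is one. The candidate consists of the first $M$ respondents in the subtree of $w$ who are outside the subtree of $w^*$, or all of them if there are fewer. Its *free posterior* is computed from the stationary chain on its members and from their responses alone.

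Fix a candidate. Modify $\Pr_S$ by drawing $Z_w$ and $Z_{w^*}$ afresh from $F$. Both people are identified before their positions are drawn, so $\Pr_S$ has density at most $\Lambda^2$ relative to the modified law. Under that law, each member's response follows its free predictive law given the entire past. The free marginals are therefore martingales, whatever the design does.

Let $\rho_v(k)$ be the free marginal after $k$ members have responded, and let $k_v$ be the rank of $v$ among the members. Put
$$X_v(k)=\rho_v(k)-\rho_v(k_v-1)\qquad(k\ge k_v-1).$$
Let $k^*$ be the first $k$ at which the free posterior is not quiet. By Claim 1, (9) applies to all increments up to and including $k^*$.

Fix a rank $k_v$ and a dyadic number $r\in[1,2M]$. Stop $X_v$ at $k^*$, or just before the running sum defining $V_v$ would exceed $r$. The latter event is known before the new response is seen. The squared increments sum to $O(r\max_u\|h_u\|^2)$. Burkholder's inequality and (8) give
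$$E\sup_k\|X_v(k)\|^p\lesssim M(r\varepsilon)^{p/2}.$$
Take $p$ large, and apply Markov's inequality and a union bound over ranks and $r$. Outside an event of probability $O(M^{-10})$, under either law,
$$\|X_v(k)\|^2\le2\varepsilon M^\zeta V_v\qquad\text{for all }v\text{ and }k_v\le k\le k^*.$$
We say that the candidate *fails* on the exceptional event.

Suppose that it does not fail. We have $\rho_v(k_v-1)=P\rho_{\operatorname{parent}(v)}(k_v-1)$, and this density is one for the first member. If $v_\ell$ is the $\ell$th ancestor of $v$ in the candidate, then $V_{v_\ell}\le\bar\lambda^{-2\ell}V_v$. Iterating gives, for $k_v-1\le k\le k^*$,
$$\|\rho_v(k)-1\|\le\sum_{\ell\ge0}\lambda^\ell(2\varepsilon M^\zeta V_{v_\ell})^{1/2}\lesssim(\varepsilon M^\zeta V_v)^{1/2}.\tag{10}$$
If no member is wide, (6) bounds this by $O(M^{-\zeta/2})<\eta$. Then $k^*$ never occurs. The free posterior is always quiet, and (10) always holds.

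**Step 6: Cutting the Forest.** Process the final respondent forest from the leaves upward. Mark a vertex if it and the descendants joined to it through unmarked vertices, themselves unmarked, number at least $M$. The counted sets are disjoint, so at most $m/M$ vertices are marked. Then mark all last common ancestors of marked pairs, which at most doubles the number.

Call the components of unmarked vertices *pieces*. Each has fewer than $M$ members. Each has at most one marked child, since the last common ancestor of two such children would lie in the piece. That child is preceded, in the subtree of the piece's top vertex, only by members of the piece. Thus every piece is a candidate.

A piece is *good* if its candidate does not fail and it has no wide member. The expected number of people in other pieces is $O(mM^{-8})$.

The *boundary* $\partial\mathcal C$ of a piece consists of its top vertex, unless that is a seed, and the parent of its marked child, if there is one. Every boundary vertex is adjacent to a marked vertex. A marked vertex that is not wide has $O(M^\zeta)$ neighbours. By Cauchy–Schwarz, wide respondents have $O(mM^{-10})$ neighbours in expectation. Hence
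$$E\sum_{\mathcal C}|\partial\mathcal C|\lesssim mM^{\zeta-1}.\tag{11}$$

At any time, the true posterior on the current members of a piece is the free posterior reweighted by at most two factors. Each factor is a function of one boundary position and has the form $Pg$ for a density $g$, so it lies in $[\Lambda^{-1},\Lambda]$. On a good piece, Claims 1 and 2 show that the true posterior is mixing and has marginals bounded in $L^2$. With (10), they also give
$$\|\rho_u^--1\|^2\lesssim\varepsilon M^\zeta V_u+\sum_{y\in\partial\mathcal C}\bar\lambda^{2\operatorname{dist}(u,y)}\qquad(u\in\mathcal C).\tag{12}$$

**Step 7: Proof of Part (a).** Take $\bar d=\max(d,\lambda^{-4})$. Then $\theta>1/2$, and $\theta\to1/\nu$ as $\bar\lambda\downarrow\lambda$. Sum (12) over good pieces, using (6), (7) and (11). Every other respondent contributes $O(1)$. We obtain
$$\Phi\lesssim m\{\varepsilon M^{2\theta-1+2\zeta}+M^{\theta-1+2\zeta}+M^{-1}\}\lesssim m\,\varepsilon^{(1-\theta-2\zeta)/(\theta+3\zeta)}.$$
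The exponent tends to $\nu-1$ as $\bar\lambda\downarrow\lambda$ and $\zeta\downarrow0$. This proves the first bound in (5).

**Step 8: Proof of Part (b).** Suppose that $d\lambda^4<1$. Choose $\bar\lambda>\lambda$ and $\bar d>\max(d,1)$ with $\bar d\bar\lambda^4<1<\bar d\bar\lambda^2$. Then $\theta<1/2$, so for small $\zeta$,
$$M^{4\zeta-1}\lesssim\varepsilon^2.\tag{13}$$
Steps 2–6 remain valid, apart from (7), which we do not use.

*Step 8.1: A bound on the whole forest.* If nonnegative random weights satisfy $E\sum_u\omega_u^4\lesssim m$, then
$$E\sum_v\Big\{\sum_u\bar\lambda^{2\operatorname{dist}(u,v)}\omega_u\Big\}^2\lesssim m.\tag{14}$$

To prove this, let $\mathcal D_\ell(w)$ be the set of all respondents $\ell$ generations below $w$, and now write $N_\ell(w)=|\mathcal D_\ell(w)|$. Two applications of Cauchy–Schwarz give
$$\sum_wN_i(w)\Big\{\sum_{u\in\mathcal D_\ell(w)}\omega_u\Big\}^2\le\Big(\sum_u\omega_u^4\Big)^{1/2}\Big\{\sum_wN_i(w)^2N_\ell(w)^3\Big\}^{1/2}.$$
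In the last sum, vertices with $N_iN_\ell\le\bar d^{i+\ell}$ contribute at most $m\bar d^{2(i+\ell)}$. The others contribute $O(m)$ in expectation, by the moment bounds on $\Omega_w(d_1)$ with $\max(d,1)<d_1<\bar d$. The left side therefore has expectation $O(m\bar d^{i+\ell})$.

Now split the inner sum in (14) according to the distances $i$ and $\ell$ from $v$ and $u$ to their last common ancestor. By Minkowski's inequality, the square root of the left side of (14) is at most a constant times
$$m^{1/2}\sum_{i,\ell}(\bar\lambda^2\bar d^{1/2})^{i+\ell}\lesssim m^{1/2}.$$

*Step 8.2: Reduction to quadratic variations.* Let $\rho_v$ now denote the true posterior marginal. From just before $v$ responds, $P\rho_v$ is a bounded martingale. Let $R_v$ be its largest displacement in $L^2(F)$ from that initial value, and let $Q_v$ be the sum of its squared increments. Indexing respondents by their order of interview, Burkholder's inequalities give $ER_v^4\lesssim EQ_v^2$, and $EQ_v^p\lesssim1$ for every $p$.

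The recursion along ancestors $u_\ell$ used for (10) gives $\|\rho_u^--1\|\le\sum_{\ell\ge1}\lambda^{\ell-1}R_{u_\ell}$. By Cauchy–Schwarz and (14) with unit weights,
$$\Phi\lesssim E\sum_vR_v^2\sum_u\bar\lambda^{2\operatorname{dist}(u,v)}\lesssim\Big(m\,E\sum_vQ_v^2\Big)^{1/2}.\tag{15}$$

*Step 8.3: Bounding the quadratic variations.* For each respondent $y$, follow $\rho_y$ from just after $y$ responds. Stop when its norm first exceeds a constant larger than the bound for good pieces in Step 6. Later responses multiply $\rho_y$ by bounded factors, because they act through an edge and $\Psi$ is bounded above and below. The displacement of the stopped martingale is therefore bounded, and the sum $Q'_y$ of its squared increments has bounded moments of all orders.

Discard the good pieces that contain a member with $Q'_y>M^\zeta$. The expected number of respondents outside the remaining pieces is still $O(m/M)$. Splitting according to whether $Q_v^2\le M^\zeta$ shows that they contribute $O(mM^{\zeta-1})$ to $E\sum_vQ_v^2$.

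Let $v$ lie in a remaining piece $\mathcal C$. Responses within $\mathcal C$ are controlled by (9). A response outside $\mathcal C$ either has no effect on it or acts through one boundary vertex $y$. In the latter case it leaves the conditional law of $Z_v$ given $Z_y$ unchanged. For $|g|\le1$,
$$\int g\,\Delta\rho_v\,dF=\int E\{g(Z_v)\mid Z_y\}\,\Delta\rho_y\,dF\lesssim\bar\lambda^{\operatorname{dist}(v,y)}\|\Delta\rho_y\|,$$
by mixing and because $\Delta\rho_y$ integrates to zero. Since $P$ maps $L^1$ boundedly into $L^\infty$, the same bound holds for $\|P\Delta\rho_v\|$. Thus
$$Q_v\lesssim\sum_{u\in\mathcal C}\bar\lambda^{2\operatorname{dist}(u,v)}\|h_u\|^2+M^\zeta\sum_{y\in\partial\mathcal C}\bar\lambda^{2\operatorname{dist}(v,y)}.$$

Square this and sum over $v$. By (8), and (14) with $\omega_u=\|h_u\|^2/\varepsilon$, the first term contributes $O(m\varepsilon^2)$ in expectation. Since $\bar d\bar\lambda^4<1$ and no member is wide, $\sum_{v\in\mathcal C}\bar\lambda^{4\operatorname{dist}(v,y)}\lesssim M^\zeta$. By (11), the second term contributes $O(mM^{4\zeta-1})$.

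With (13), we conclude that $E\sum_vQ_v^2\lesssim m\varepsilon^2$. Then (15) gives $\Phi\lesssim m\varepsilon$, which is the second bound in (5). ∎
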